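\documentclass{llncs}
\usepackage{amsmath,amssymb,cite}
\title{One Payoff for Every Threshold: A Tight $\ln 4$ Bound\\
for Threshold Cardinality Matching Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a threshold cardinality matching game (TCMG), the players are the vertices
of a graph, and a coalition wins if it contains $T$ disjoint edges. A
least-core payoff maximizes the amount guaranteed to every winning coalition.
It is also an optimal strategy for the interceptor in the zero-sum matching
intercept game. In this paper, we ask what is lost when $T$ is not known in
advance. We first show that the matcher loses nothing: every graph has a
randomly ordered maximum matching all of whose prefixes are optimal strategies.
Next, we show that every graph has a single payoff achieving at least a
$1/\ln 4\approx0.721$ fraction of the least-core guarantee at all thresholds,
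and that this constant is best possible. For additive loss, the optimal
constant is $\frac23(\ln4-1)$. We obtain an exact formula for the loss on each
graph, and a best payoff in polynomial time. When the edges have positive
weights, the matcher loses a factor of at most $6$, whereas the worst-case
factor for the payoff is $\ln n+O(1)$ on $n$ vertices and $\Theta(\log W)$ for
weights in $[1,W]$.
\end{abstract}

\section{Introduction}

A rule for sharing profit is often agreed upon before the task of the agents is
fully specified. In a threshold game~\cite{ABH}, the task is described by one
number, the level of output that a coalition must reach in order to win. The
\emph{core}, the \emph{least-core} and the \emph{nucleolus} all take this number
as given. If it is announced later, or changes over time, then one payoff has to
serve for all of its values.

Stable payoffs are well understood for ordinary matching games. Deng, Ibaraki
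and Nagamochi~\cite{DIN} characterized when the core is nonempty. The nucleolus
can be computed efficiently, as shown by Kern and Paulusma~\cite{KP} for unit
weights and by K\"onemann, Pashkovich and Toth~\cite{KPT} for arbitrary weights.
Vazirani~\cite{Vaz} obtained a $2/3$-approximate core payoff from the
integrality gap of the fractional matching program. For the threshold version,
Aziz, Brandt and Harrenstein~\cite{ABH} proved that the least-core is NP-hard to
compute on weighted graphs.

Fang, Li, Sun, Zhang and Zhang~\cite{FLSZZ} studied the unweighted case, the
\emph{threshold cardinality matching game} (TCMG). They solved the least-core
problem in polynomial time for each given threshold $T$. They also interpreted
it as the \emph{matching intercept game}, where an interceptor tries to pick a
vertex covered by a matcher's $T$ disjoint edges. On bipartite graphs and graphs
with a perfect matching, they found that the least-core is the same for all
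thresholds at which the core is empty.

This independence does not extend to all graphs. Take a triangle and a disjoint
edge. For $T=1$, the uniform payoff gives $2/5$ to every winning coalition. For
$T=2$, a payoff supported on the separate edge gives $1$ to every winning
coalition. To meet both guarantees at once, one needs a total of $6/5$ rather
than $1$. We call this ratio the \emph{price of the threshold}, and ask:
\emph{how large can it be, and does the matcher pay a similar price?} We are not
aware of earlier work on either question. The integrality gap just mentioned
yields a bound of $3/2$ on the price. We will see that choosing a threshold and
using a payoff from its least-core, such as its nucleolus, cannot improve on
$3/2$ in the worst case.

In this paper, we answer both questions exactly for unweighted graphs.
Firstly, the matcher pays nothing. She can draw an ordered maximum matching
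before $T$ is announced, and its first $T$ edges are an optimal strategy for
every $T$ (Theorem~\ref{thm:matcher}). Secondly, the supremum of the price over
all graphs is
\[
 1+\frac1{2\cdot3}+\frac1{3\cdot5}+\frac1{4\cdot7}+\cdots=\ln4\approx1.386
\]
(Theorem~\ref{thm:ln4}). The successive terms are caused by odd cycles of length
$3,5,7,\dots$, and forbidding the shortest odd cycles removes exactly the
corresponding terms. We also determine the worst additive loss, give a formula
and an optimal payoff for each graph, and characterize the graphs of price $1$.
Finally, with edge weights the two players are much further apart: the matcher's
loss stays bounded, while the price can be logarithmic
(Theorems~\ref{thm:wmatcher} and~\ref{thm:wprice}).

Our question is similar in spirit to the \emph{robust matchings} of Hassin and
Rubinstein~\cite{HR}, where one matching must be heavy under every cardinality
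bound. Matuschke, Skutella and Soto~\cite{MSS} achieved robustness $1/\ln4$ there
by randomization. Their objective is total edge weight, and their constant comes
from rounding weights to powers of two; we know of no reduction between the two
problems. Our main tool is a balanced flow in the Gallai-Edmonds Decomposition.
This idea is borrowed from lexicographically optimal flows~\cite{Meg,Fuj} and
from the egalitarian matching lotteries of Roth, S\"onmez and \"Unver~\cite{RSU}
and Garc\'ia-Soriano and Bonchi~\cite{GB}. Those lotteries make the smallest
coverage probability large over maximum matchings. We balance the flow
differently, in order to control the largest coverage probability for all sizes
at once.

Section~\ref{sec:pre} contains the definitions. In Section~\ref{sec:profile}, we
associate with each graph a sequence of numbers, its \emph{profile}.
Section~\ref{sec:matcher} uses the profile to construct the matcher's strategy,
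and Section~\ref{sec:price} uses it to determine the price of the threshold.
Weighted graphs are treated in Section~\ref{sec:weighted}.

\section{Preliminary and Definition}\label{sec:pre}

\subsection{Threshold Matching Games and Matching Intercept Games}

Let $G=(V,E)$ be a simple graph with $n$ vertices and at least one edge. We
write $\nu$ for its matching number, $\nu_f$ for its fractional matching number,
and ${\cal M}_T$ for the set of its matchings of size $T$. For
$x\in\mathbb R^V$ and $S\subseteq V$, let $x(S)=\sum_{v\in S}x_v$. For an edge
$e$ or a matching $M$, the sums $x(e)$ and $x(M)$ are taken over the covered
vertices. We put $t^+=\max\{t,0\}$.

For $T\in\{1,\dots,\nu\}$, the TCMG with threshold $T$ has player set $V$. A
coalition $S$ has value $1$ if $G[S]$ has a matching of size $T$, and value $0$
otherwise. A \emph{payoff} is a vector $x\ge0$ with $x(V)=1$. Define
\[
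 g_T(x)=\min_{M\in{\cal M}_T}x(M),\qquad
 \alpha_T=\max\{g_T(x):x\text{ is a payoff}\},\qquad \alpha_0=0 .
\]
Thus $g_T(x)$ is the least amount received by a winning coalition, and we call
$\alpha_T$ the \emph{least-core guarantee}. Let ${\cal LC}_T$ be the set of
payoffs attaining it. If $\alpha_T=1$, then ${\cal LC}_T$ is the core. Otherwise
the core is empty, ${\cal LC}_T$ is the least-core, and the least-core value is
$\alpha_T-1$~\cite{FLSZZ}. In both cases ${\cal LC}_T$ contains the nucleolus.
Linear programming duality gives $\alpha_1=1/\nu_f$.

In the matching intercept game~\cite{FLSZZ}, the interceptor chooses $v\in V$,
the matcher chooses $M\in{\cal M}_T$, and the interceptor wins if $M$ covers $v$.
The value of this game is $\alpha_T$, and the interceptor's optimal strategies
form ${\cal LC}_T$. A random matching of size $T$ is optimal for the matcher if
and only if it covers each vertex with probability at most $\alpha_T$.

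\subsection{The Price of the Threshold}

The \emph{price of the threshold} and the \emph{regret} of $G$ are
\[
 \rho(G)=\min_x\max_{1\le T\le\nu}\frac{\alpha_T}{g_T(x)},\qquad
 r(G)=\min_x\max_{1\le T\le\nu}\bigl(\alpha_T-g_T(x)\bigr),
\]
where $x$ ranges over payoffs and division by zero gives $\infty$. The regret
is the least $r$ for which one payoff comes within $r$ of the least-core value
at every threshold.

We treat both quantities through one linear program. For a sequence
$u=(u_0,\dots,u_\nu)$ with $u_0=0$, let
\[
 \beta(u)=\min\{x(V): x\ge0,\ x(M)\ge u_{|M|}\text{ for all matchings }M\}.
\]
For nondecreasing $u$, this is the total payment needed to stabilize the game in
which a coalition with matching number $T$ earns $u_T$, as in the \emph{cost of
stability} of Bachrach et al.~\cite{CoS}. By scaling $x$, we have
\begin{equation}\label{eq:reduce}
 \rho(G)=\beta(\alpha),\qquad
 r(G)=\min\bigl\{r\ge0:\beta\bigl((\alpha-r)^+\bigr)\le1\bigr\},
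\end{equation}
where $(\alpha-r)^+$ is the sequence with entries $(\alpha_T-r)^+$.

\subsection{Gallai-Edmonds Decomposition}

A graph is \emph{factor-critical} if the deletion of any one vertex leaves a
graph with a perfect matching. A factor-critical graph with more than one vertex
is not bipartite.

\begin{lemma}[Gallai-Edmonds Decomposition, see \cite{LP}]\label{lem:GE}
One can find in polynomial time a set $A\subseteq V$ such that
\begin{enumerate}
\item every even component of $G\setminus A$ has a perfect matching;
\item every odd component of $G\setminus A$ is factor-critical;
\item the vertices of $A$ can be matched into distinct odd components.
\end{enumerate}
\end{lemma}

Fix any set $A$ with these three properties. Let $B$ be the set of vertices in
even components, and let $\cal D$ be the set of odd components. A component
$D\in\cal D$ has $2k_D+1$ vertices. It is a \emph{singleton} if $k_D=0$, and
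\emph{nontrivial} otherwise. With $h=|A|+|B|/2$, we have
$\nu=h+\sum_{D\in\cal D}k_D$.

\section{The Profile of a Graph}\label{sec:profile}

A \emph{flow} $\varphi$ assigns nonnegative numbers to the edges between $A$ and
the odd components, with total exactly $1$ at each vertex of $A$ and at most $1$
into each component. The flows form a face of the matching polytope of a
bipartite multigraph, and this face is nonempty by Lemma~\ref{lem:GE}. Hence
every flow is a convex combination of matchings of $A$ into distinct odd
components. For $v\in D\in\cal D$, let $\varphi_v$ be the flow into $v$, and put
$q_D=1-\sum_{v\in D}\varphi_v$.

Call a flow \emph{balanced} if it minimizes $\sum_{D:k_D=0}q_D$ and, subject to
this, minimizes $\sum_{D:k_D\ge1}q_D^2/k_D$. A rational balanced flow can be
found in polynomial time by solving a linear program and then a convex quadratic
program~\cite{KTK}. Fix a balanced flow. For nontrivial $D$ and for integers
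$k\ge1$, put
\[
 s_D=1+\frac{q_D}{2k_D},\qquad \gamma_k=1+\frac1{2k},
 \qquad\text{so that}\quad 1\le s_D\le\gamma_{k_D}\le\frac32 .
\]
The \emph{profile} of $G$ is the sequence $s_1\ge\dots\ge s_\nu$ consisting of
$k_D$ copies of $s_D$ for each nontrivial $D$, together with $h$ copies of $1$.
We also write
\[
 s_{\nu+1}=0,\qquad R_b=\sum_{i>b}s_i,\qquad
 b(z)=|\{i\le\nu:s_i>z\}|\quad(z\ge0).
\]
The next two lemmas supply the matcher's side and the interceptor's side of all
our unweighted results.

\begin{lemma}\label{lem:random}
There is a random maximum matching, with edges numbered $e_1,\dots,e_\nu$, such
that
\[
 \sum_{i=1}^{\nu}s_i\Pr[v\in e_i]\le1\qquad\text{for every }v\in V.
\]
\end{lemma}

\begin{proof}
Draw a matching $M_A$ of $A$ into distinct odd components whose edge
probabilities are given by $\varphi$. Choose a \emph{root} in each nontrivial
component $D$ as follows. If $M_A$ covers a vertex of $D$, that vertex is the
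root. Otherwise, which happens with probability $q_D$, choose $v\in D$ with
probability $(1-\varphi_v)/(2k_D+q_D)$. These probabilities sum to $1$.

Add to $M_A$ a perfect matching of $G[B]$ and, for each nontrivial $D$, a perfect
matching of $D$ without its root. The result has $\nu$ edges. Give the label
$s_D$ to its edges inside $D$, and the label $1$ to its other edges. If the edges
are numbered by nonincreasing label, then $e_i$ always has label $s_i$.

It remains to bound the expected label at a vertex $v$, counting $0$ when $v$ is
uncovered. A vertex of $A\cup B$ or a singleton meets only the label $1$. A
vertex $v$ of a nontrivial $D$ is covered by $M_A$ with probability $\varphi_v$.
It is covered inside $D$ exactly when it is not the root, which has probability
\[
 1-\varphi_v-\frac{q_D(1-\varphi_v)}{2k_D+q_D}=\frac{1-\varphi_v}{s_D}.
\]
So its expected label is $\varphi_v+(1-\varphi_v)=1$. \qed
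\end{proof}

\begin{lemma}\label{lem:cover}
For each $b\in\{0,\dots,\nu\}$, one can find in polynomial time a vector
$p^b\ge0$ such that $p^b(V)=R_b$ and $p^b(M)\ge|M|-b$ for every matching $M$.
\end{lemma}

\begin{proof}
We first treat $b=b(z)$ for some $z\ge1$. Call $D\in\cal D$ \emph{heavy} if it is
nontrivial with $s_D>z$, or a singleton with $q_D>0$. In either case $q_D>0$.
Form a digraph on $A\cup\cal D$. It has an arc $D\to a$ if $a$ has a neighbor in
$D$, and an arc $a\to D$ if some edge from $a$ to $D$ carries positive flow. Let
${\cal X}\subseteq\cal D$ and $A'\subseteq A$ consist of the nodes reachable from
heavy components, including these components themselves.

We claim that every nontrivial $D'\in\cal X$ is heavy. Otherwise, take a path
$D_0,a_1,D_1,\dots,a_m,D_m=D'$ with $D_0$ heavy. For each $j$, move a small amount
$\varepsilon>0$ of the flow of $a_j$ from $D_j$ to $D_{j-1}$. The result is a
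flow in which $q_{D_0}$ has decreased by $\varepsilon$, $q_{D'}$ has increased by
$\varepsilon$, and every other $q_D$ is unchanged. If $D_0$ is a singleton, the
first objective of a balanced flow decreases. If not, the first objective is
unchanged, and the second changes by
$4\varepsilon(s_{D'}-s_{D_0})+O(\varepsilon^2)<0$. Both cases are impossible, so
the claim holds. In particular, $\sum_{D\in\cal X}k_D=b$.

Define $p^b$ to be $0$ on the components in $\cal X$, $1$ on $A'$, and $1/2$
elsewhere. All outside neighbors of a component in $\cal X$ lie in $A'$. Hence
$p^b(e)\ge1$ unless $e$ lies inside a component in $\cal X$. A matching has at
most $b$ such edges, so $p^b(M)\ge|M|-b$.

No flow goes from $A\setminus A'$ into $\cal X$, and none goes from $A'$ to a
component outside $\cal X$. Therefore
$|A\setminus A'|=\sum_{D\notin\cal X}(1-q_D)$, and
\[
 p^b(V)=|A'|+\frac{|A\setminus A'|+|B|}2+\sum_{D\notin\cal X}\frac{2k_D+1}2
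       =h+\sum_{D\notin\cal X}\Bigl(k_D+\frac{q_D}2\Bigr).
\]
A singleton outside $\cal X$ has $q_D=0$ and contributes nothing. A nontrivial
$D$ lies outside $\cal X$ exactly when $s_D\le z$, and then it contributes
$k_Ds_D$. Thus $p^b(V)=R_b$.

Taking $z=s_1,\dots,s_\nu$ settles $b=0$ and every $0<b<\nu$ with $s_b>s_{b+1}$.
For $b=\nu$, take $p^\nu=0$. Between two consecutive indices of these kinds,
$R_b$ is an affine function of $b$. We therefore obtain the remaining vectors by
linear interpolation. \qed
\end{proof}

\section{One Strategy for the Matcher}\label{sec:matcher}

We now show that the matcher can commit to a sequence of edges before she learns
the threshold. The proof also expresses the least-core guarantees through the
profile.

\begin{theorem}\label{thm:matcher}
Every graph has a random maximum matching, ordered as $f_1,\dots,f_\nu$, such
that for every $T\in\{1,\dots,\nu\}$ the prefix $\{f_1,\dots,f_T\}$ is an optimal
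strategy of the matcher at threshold $T$. Moreover,
\begin{equation}\label{eq:alpha}
 \alpha_T=\max_{0\le b<\nu}\frac{T-b}{R_b}\qquad(0\le T\le\nu),
\end{equation}
and $\alpha_\nu=1/s_\nu$.
\end{theorem}

\begin{proof}
The function $F(\delta)=\sum_{i=1}^\nu\min\{1,\delta s_i\}$ increases strictly
and continuously from $0$ to $\nu$ on the interval $[0,1/s_\nu]$. Let $\delta_T$
be the point of this interval with $F(\delta_T)=T$. Consider the $\nu\times\nu$
matrix
\[
 P_{iT}=\min\{1,\delta_Ts_i\}-\min\{1,\delta_{T-1}s_i\}.
\]
Its entries are nonnegative. Each column sums to
$F(\delta_T)-F(\delta_{T-1})=1$. Each row sums to $1$, because $\delta_0=0$ and
$\delta_\nu s_i\ge1$. By the Birkhoff-von Neumann theorem, there is a random
permutation $\pi$ with $\Pr[\pi(T)=i]=P_{iT}$.

Draw $\pi$ independently of the matching in Lemma~\ref{lem:random}, and set
$f_T=e_{\pi(T)}$. The first $T$ edges cover a vertex $v$ with probability
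\[
 \sum_i\Pr[v\in e_i]\min\{1,\delta_Ts_i\}
 \le\delta_T\sum_is_i\Pr[v\in e_i]\le\delta_T .
\]
Consequently $\alpha_T\le\delta_T$.

Conversely, for each $b<\nu$, the payoff $p^b/R_b$ shows that
$\alpha_T\ge(T-b)/R_b$. Take $b=|\{i:\delta_Ts_i>1\}|$, which is less than $\nu$.
The equation $F(\delta_T)=T$ then reads $b+\delta_TR_b=T$, so
$\alpha_T\ge\delta_T$. Hence $\alpha_T=\delta_T$, and all assertions follow. \qed
\end{proof}

Both convex decompositions used above, of $\varphi$ and of $P$, can be computed
in polynomial time, so the strategy is efficiently constructible. Formula
\eqref{eq:alpha} shows that $\alpha_T$ is increasing and convex in $T$, and that
$R_0=1/\alpha_1=\nu_f$.

\section{One Payoff for the Players}\label{sec:price}

\subsection{An Exact Formula}

\begin{theorem}\label{thm:formula}
Let $u=(u_0,\dots,u_\nu)$ be nondecreasing and convex, with $u_0=0$. Then
\begin{equation}\label{eq:beta}
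 \beta(u)=\sum_{T=1}^\nu s_T\,(u_T-u_{T-1})=\sum_{T=1}^\nu(s_T-s_{T+1})\,u_T .
\end{equation}
In particular, $\rho(G)=\sum_{T=1}^\nu s_T(\alpha_T-\alpha_{T-1})$. The numbers
$\rho(G)$ and $r(G)$, and payoffs attaining them, can be computed in polynomial
time.
\end{theorem}

\begin{proof}
The two sums agree by summation by parts. Let $x$ be feasible for $\beta(u)$.
Lemma~\ref{lem:random} gives
\[
 x(V)\ge\mathbb E\sum_is_i\,x(e_i)
 =\mathbb E\sum_T(s_T-s_{T+1})\,x(\{e_1,\dots,e_T\})
 \ge\sum_T(s_T-s_{T+1})\,u_T .
\]

For the reverse inequality, put $d_0=0$ and $d_T=u_T-u_{T-1}$. The numbers
$\lambda_b=d_{b+1}-d_b$, for $0\le b<\nu$, are nonnegative, and
$u_T=\sum_b\lambda_b(T-b)^+$. Set
\[
 x=\sum_{b=0}^{\nu-1}\lambda_b\,p^b .
\]
By Lemma~\ref{lem:cover} we have $p^b(M)\ge(|M|-b)^+$, so $x(M)\ge u_{|M|}$.
Also $x(V)=\sum_b\lambda_bR_b=\sum_Ts_Td_T$. This proves \eqref{eq:beta}.

The sequences $\alpha$ and $(\alpha-r)^+$, for $r\ge0$, satisfy the hypotheses.
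By \eqref{eq:beta}, $\beta((\alpha-r)^+)$ is an explicit piecewise linear
function of $r$. So \eqref{eq:reduce} yields $\rho(G)$ and $r(G)$. The
corresponding vectors $x$, scaled to total $1$, are the required payoffs. \qed
\end{proof}

Taking $u_T=(T-b)^+$ gives $\beta(u)=R_b$. Thus the profile does not depend on
the choice of $A$ or of the balanced flow.

\begin{corollary}\label{cor:one}
Some payoff belongs to ${\cal LC}_T$ for all $1\le T\le\nu$ if and only if
\begin{enumerate}
\item $\nu_f=\nu$, or
\item apart from isolated vertices, all components of $G$ are factor-critical
and have the same number of vertices.
\end{enumerate}
\end{corollary}

\begin{proof}
Such a payoff exists exactly when $\rho(G)=1$. By convexity,
$\alpha_T-\alpha_{T-1}\ge\alpha_1=1/R_0$. So by Theorem~\ref{thm:formula},
$\rho(G)=1$ if and only if all these increments equal $1/R_0$, that is,
$\alpha_\nu=\nu/R_0$. Since $\alpha_\nu=1/s_\nu$, this says that the profile is
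constant.

The profile is constantly $1$ exactly when $\nu_f=R_0=\nu$. A larger constant
forces $h=0$. Then $A=B=\emptyset$ and $s_D=\gamma_{k_D}$ for every nontrivial
$D$, which gives the second condition. Conversely, under the second condition we
may take $A=\emptyset$, and the profile is constant. \qed
\end{proof}

\subsection{The Worst Case}

For $\ell\ge1$, let ${\cal G}_\ell$ be the class of graphs with no odd cycle of
length less than $2\ell+1$. Thus ${\cal G}_1$ contains all graphs, and
${\cal G}_2$ is the class of triangle-free graphs.

\begin{lemma}\label{lem:worst}
Let $\psi:[0,1]\to\mathbb R$ be continuous, nondecreasing and convex, with
$\psi(0)=0$. Write $\psi(\alpha)$ for the sequence with entries $\psi(\alpha_T)$.
Then
\begin{equation}\label{eq:sup}
 \sup_{G\in{\cal G}_\ell}\beta(\psi(\alpha))
 =\psi(1)+\sum_{k\ge\ell}(\gamma_k-\gamma_{k+1})\,\psi(1/\gamma_k),
\end{equation}
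and the supremum is the same over connected graphs in ${\cal G}_\ell$.
\end{lemma}

\begin{proof}
The sequence $\psi(\alpha)$ is nondecreasing and convex. Since $b(z)=T$ for
$s_{T+1}\le z<s_T$, Theorem~\ref{thm:formula} gives
\[
 \beta(\psi(\alpha))=\int_0^\infty\psi(\alpha_{b(z)})\,dz .
\]
The range $0\le z\le1$ contributes at most $\psi(1)$. Every nontrivial $D$
contains an odd cycle, so $k_D\ge\ell$ and $s_D\le\gamma_\ell$. Hence the range
$z\ge\gamma_\ell$ contributes nothing.

Now let $\gamma_{k+1}\le z<\gamma_k$ with $k\ge\ell$. A nontrivial component with
$s_D>z$ has $\gamma_{k_D}>\gamma_{k+1}$, so it has at most $2k+1$ vertices. Given
any payoff, delete the best-paid vertex from each such component and match the
remaining vertices perfectly. This produces a matching with $b(z)$ edges whose
payoff is at most $2k/(2k+1)=1/\gamma_k$. Thus $\alpha_{b(z)}\le1/\gamma_k$.
Summing over $k$ proves the upper bound in \eqref{eq:sup}.

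For the lower bound, fix $K\ge\ell$ and let $N$ be a large integer. For each
$k=\ell,\dots,K$, take $N^{K+1-k}$ disjoint cycles of length $2k+1$. Add a vertex
$a$ joined to one vertex of each cycle, and attach a new leaf to $a$. This graph
is connected and belongs to ${\cal G}_\ell$. We may take $A=\{a\}$, and the
balanced flow goes entirely to the leaf. So the profile consists of
$n_k=kN^{K+1-k}$ copies of $\gamma_k$ for each $k$, followed by a single $1$.

Put $t_k=n_\ell+\dots+n_k$ and $t_{\ell-1}=0$. Formula \eqref{eq:alpha} with
$b=t_{k-1}$ gives
\[
 \alpha_{t_k}\ge\frac{n_k}{1+\sum_{j=k}^Kn_j\gamma_j}
 \ \longrightarrow\ \frac1{\gamma_k}\qquad(N\to\infty).
\]
Moreover, $s_{t_k}-s_{t_k+1}\ge\gamma_k-\gamma_{k+1}$ and $s_\nu=\alpha_\nu=1$.
By \eqref{eq:beta},
\[
 \liminf_{N\to\infty}\beta(\psi(\alpha))\ge
 \psi(1)+\sum_{k=\ell}^K(\gamma_k-\gamma_{k+1})\,\psi(1/\gamma_k).
\]
Letting $K\to\infty$ completes the proof. \qed
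\end{proof}

\begin{theorem}\label{thm:ln4}
Over all unweighted graphs,
\[
 \sup_G\rho(G)=\ln4\approx1.386,\qquad
 \sup_Gr(G)=\tfrac23(\ln4-1)\approx0.258 .
\]
More generally, the suprema of $\rho(G)$ and $r(G)$ over ${\cal G}_\ell$ are
\[
 \rho_\ell=1+\sum_{k\ge\ell}\frac1{(k+1)(2k+1)}
 \qquad\text{and}\qquad r_\ell=\frac{\rho_\ell-1}{\gamma_\ell}.
\]
They do not change if only connected graphs are allowed.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:worst} with $\psi(t)=t$. Since
\[
 \frac{\gamma_k-\gamma_{k+1}}{\gamma_k}=\frac1{(k+1)(2k+1)}
 =2\Bigl(\frac1{2k+1}-\frac1{2k+2}\Bigr),
\]
the supremum of the price is $\rho_\ell$. The alternating harmonic series gives
$\rho_1=1+2(\ln2-\frac12)=\ln4$.

Next, take $\psi(t)=(t-r)^+$ with $0\le r\le2/3$. Every $1/\gamma_k$ is at least
$r$, so the right side of \eqref{eq:sup} equals $\rho_\ell-r\gamma_\ell$. This is
$1$ at $r=r_\ell<2/3$, and exceeds $1$ for smaller $r$. By \eqref{eq:reduce},
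every graph in ${\cal G}_\ell$ has regret at most $r_\ell$, and for each
$0\le r<r_\ell$ some connected graph in ${\cal G}_\ell$ has regret greater than
$r$. \qed
\end{proof}

For example, the worst price on triangle-free graphs is
$\ln4-\frac16\approx1.220$. We finish this section by showing that the factor
$\ln 4$ cannot be reached by committing to one threshold, however carefully that
threshold is chosen.

\begin{proposition}\label{prop:single}
Every $x\in{\cal LC}_1$ satisfies $g_T(x)\ge\frac23\alpha_T$ for all $T$. For
every $c>2/3$, there is a graph on which each $x\in\bigcup_T{\cal LC}_T$ has
$g_{T'}(x)<c\,\alpha_{T'}$ for some threshold $T'$.
\end{proposition}

\begin{proof}
If $x\in{\cal LC}_1$, then $g_T(x)\ge T/R_0\ge\frac23T/\nu$. Convexity gives
$\alpha_T\le T/\nu$, which proves the first assertion.

For the second, take $m$ disjoint triangles and one further disjoint edge. Then
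$\nu=m+1$ and $R_0=3m/2+1$. By \eqref{eq:alpha}, $\alpha_\nu=1$ and
$\alpha_T=T/R_0$ for $T\le m$. A payoff in ${\cal LC}_\nu$ vanishes on the
triangles, so it has $g_1(x)=0$.

Let $x\in{\cal LC}_T$ with $T\le m$. Let $c_1\le\dots\le c_\nu$ be the payoffs of
the cheapest edges of the $\nu$ components. Put $\omega_j=3/2$ if the $j$-th
component is a triangle, and $\omega_j=1$ otherwise. We have
$c_1+\dots+c_T=T/R_0$, so $c_T\ge1/R_0$. Also
\[
 1\ge\sum_j\omega_jc_j\ge R_0c_T-\frac32\sum_{j\le T}(c_T-c_j)
 =1+\Bigl(R_0-\frac{3T}2\Bigr)\Bigl(c_T-\frac1{R_0}\Bigr).
\]
As $R_0>3T/2$, this forces $c_T=1/R_0$, and hence $c_1=1/R_0$. The first
inequality then gives $c_j=1/R_0$ for all $j$. Therefore
$g_\nu(x)=\nu/R_0$, which tends to $2/3$ as $m\to\infty$. \qed
\end{proof}

\section{Threshold Matching Games on Weighted Graphs}\label{sec:weighted}

Now let each edge have a weight $w_e>0$, and fix a maximum weight matching
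$M^*$. The threshold is any real $T\in(0,w(M^*)]$, and a coalition wins if it
contains a matching of weight at least $T$. The guarantee $\alpha(T)$ and the
price $\rho(G,w)$ are defined as before, using these matchings. Since $\alpha(T)$
is nondecreasing,
\begin{equation}\label{eq:wlp}
 \rho(G,w)=\min\{x(V):x\ge0,\ x(M)\ge\alpha(w(M))
 \text{ for all matchings }M\ne\emptyset\}.
\end{equation}

For $\theta>0$, put $\mu(\theta)=\sum_{e\in M^*}\min\{w_e,\theta\}$. Define
$y^\theta_v=\min\{w_e,\theta\}$ if $v\in e\in M^*$, and $y^\theta_v=0$ if $M^*$
does not cover $v$. By the choice of $M^*$, no edge weighs more than the edges of
$M^*$ that meet it. Hence
\begin{equation}\label{eq:y}
 y^\theta(V)=2\mu(\theta),\qquad y^\theta(e)\ge\min\{w_e,\theta\}\quad(e\in E).
\end{equation}

\begin{theorem}\label{thm:wmatcher}
Order $M^*$ uniformly at random. For every threshold $T$, the shortest prefix of
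weight at least $T$ covers each vertex with probability at most $6\alpha(T)$.
Moreover,
\begin{equation}\label{eq:walpha}
 \frac T{2\mu(T)}\le\alpha(T)\le\frac{3T}{\mu(T)} .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:y}, every matching $M$ of weight at least $T$ has $y^T(M)\ge T$.
This gives the lower bound in \eqref{eq:walpha}.

Put $w'_e=\min\{w_e,T\}$, and let $Z_e$ be the total $w'$-weight of the edges
that precede $e$ in the random order. An edge $e\in M^*$ belongs to the prefix
exactly when $Z_e<T$. If we exchange the positions of $e$ and any $f\in M^*$,
then the new value of $Z_f$ is at most the old value of $Z_e$ plus $T$. So
$\Pr[Z_e<T]\le\Pr[Z_f<2T]$. In every order, the edges with $Z_f<2T$ have total
$w'$-weight less than $3T$. Therefore
\[
 \mu(T)\Pr[Z_e<T]\le\sum_{f\in M^*}w'_f\Pr[Z_f<2T]\le3T .
\]
Each vertex is thus covered with probability at most $3T/\mu(T)$. This number is
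an upper bound on $\alpha(T)$, and it is at most $6\alpha(T)$. \qed
\end{proof}

Some loss is unavoidable for the matcher once there are weights. On the path with
edge weights $1,3,1$, the only matching that reaches $T=3$ is the middle edge.
She must then use this edge also at $T=1$, although $\alpha(1)=1/2$. For the
payoff, the loss is unbounded.

\begin{theorem}\label{thm:wprice}
\begin{enumerate}
\item Over weighted graphs with $n\ge2$ vertices, the supremum of $\rho(G,w)$ lies
between $\sum_{j=1}^{\lfloor n/2\rfloor}1/j$ and $1+\ln(n/2)$.
\item Over graphs with weights in $[1,W]$, the supremum lies between
$\frac16(\lfloor\log_4W\rfloor+1)$ and $12(\lceil\log_2W\rceil+1)$.
\end{enumerate}
Both lower bounds hold already for graphs of maximum degree one.
\end{theorem}

\begin{proof}
1. List the nonempty matchings as $M_1,M_2,\dots$ by nonincreasing weight. The
dual of \eqref{eq:wlp} maximizes $\sum_jz_j\alpha(w(M_j))$ over $z\ge0$, subject
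to $\sum_{j:\,M_j\text{ covers }v}z_j\le1$ for all $v$. For a feasible $z$, put
$Y_j=z_1+\dots+z_j$; then $Y_j\le n/2$. If $x$ is an optimal payoff at threshold
$w(M_j)$, we have
\[
 Y_j\,\alpha(w(M_j))\le\sum_{i\le j}z_i\,x(M_i)\le x(V)=1 .
\]
Since also $\alpha(w(M_j))\le1$, the dual objective is at most
$\int_0^{n/2}\min\{1,1/t\}\,dt=1+\ln(n/2)$.

For the lower bound, take $\lfloor n/2\rfloor$ disjoint edges, the $j$-th of
weight $2^{-j}$. At threshold $2^{-j}$, a matching wins exactly when it contains
one of the first $j$ edges, so $\alpha(2^{-j})=1/j$. Every solution of
\eqref{eq:wlp} therefore gives at least $1/j$ to the $j$-th edge.

2. We use the standard device of one payoff for each power of two. Put
$J=\lceil\log_2W\rceil$ and $x=6\sum_{j=0}^Jy^{2^j}/\mu(2^j)$, so that
$x(V)=12(J+1)$. Let $M$ be a nonempty matching of weight $T$, and let $\theta$ be
the least of $1,2,\dots,2^J$ that is at least $\min\{T,W\}$. Every edge of $M$
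weighs at most $\theta$, so $y^\theta(M)\ge T$. Also $\theta\le2T$, so
$\mu(\theta)\le2\mu(T)$. By \eqref{eq:walpha},
$x(M)\ge3T/\mu(T)\ge\alpha(T)$.

For the lower bound, put $J=\lfloor\log_4W\rfloor$. Take disjoint edges, of which
$2^{J-j}$ have weight $4^j$, for $j=0,\dots,J$. Then
\[
 \mu(4^j)=4^j\sum_{i=j}^J2^{J-i}+\sum_{i=0}^{j-1}2^{J+i}\le3\cdot2^{J+j},
\]
so $\alpha(4^j)\ge2^{j-J}/6$ by \eqref{eq:walpha}. In every solution of
\eqref{eq:wlp}, the edges of weight $4^j$ thus receive at least $1/6$ in total,
for each $j$. \qed
\end{proof}

\section{Conclusion}

We have determined the value of knowing the threshold in a TCMG. The matcher does
not need to know it. A payoff fixed in advance loses a factor of at most $\ln4$,
this bound is tight, and the loss on a given graph can be read from its profile.
With weights, the matcher's loss remains bounded, but the worst price of the
threshold is logarithmic.

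Two constants remain open for weighted graphs. One is the best factor for the
matcher, which lies between $2$ and $6$. The other is the coefficient of $\log W$
in the worst price. It would also be interesting to know which other threshold
games of~\cite{ABH} have a bounded price.

\begin{thebibliography}{99}

\bibitem{ABH} H. Aziz, F. Brandt, and P. Harrenstein. Monotone cooperative games
and their threshold versions. In \emph{AAMAS}, 2010.

\bibitem{CoS} Y. Bachrach, E. Elkind, E. Malizia, R. Meir, D. Pasechnik,
J.~S. Rosenschein, J.~Rothe, and M. Zuckerman. Bounds on the cost of stabilizing
a cooperative game. \emph{J. Artif. Intell. Res.}, 63:987--1023, 2018.

\bibitem{DIN} X. Deng, T. Ibaraki, and H. Nagamochi. Algorithmic aspects of the
core of combinatorial optimization games. \emph{Math. Oper. Res.}, 24(3), 1999.

\bibitem{FLSZZ} Q. Fang, B. Li, X. Sun, J. Zhang, and J. Zhang. Computing the
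least-core and nucleolus for threshold cardinality matching games.
arXiv:1409.5987, 2014.

\bibitem{Fuj} S. Fujishige. Lexicographically optimal base of a polymatroid with
respect to a weight vector. \emph{Math. Oper. Res.}, 5(2), 1980.

\bibitem{GB} D. Garc\'ia-Soriano and F. Bonchi. Fair-by-design matching.
arXiv:1802.02562, 2018.

\bibitem{HR} R. Hassin and S. Rubinstein. Robust matchings.
\emph{SIAM J. Discrete Math.}, 15(4), 2002.

\bibitem{KP} W. Kern and D. Paulusma. Matching games: the least core and the
nucleolus. \emph{Math. Oper. Res.}, 28(2):294--308, 2003.

\bibitem{KPT} J. K\"onemann, K. Pashkovich, and J. Toth. Computing the nucleolus
of weighted cooperative matching games in polynomial time. arXiv:1803.03249, 2018.

\bibitem{KTK} M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan. The polynomial
solvability of convex quadratic programming. \emph{USSR Comput. Math. Math.
Phys.}, 20(5), 1980.

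\bibitem{LP} L. Lov\'asz and M.~D. Plummer. \emph{Matching Theory}.
North-Holland, 1986.

\bibitem{MSS} J. Matuschke, M. Skutella, and J.~A. Soto. Robust randomized
matchings. In \emph{SODA}, 2015. Full version: arXiv:1705.06631.

\bibitem{Meg} N. Megiddo. Optimal flows in networks with multiple sources and
sinks. \emph{Math. Program.}, 7, 1974.

\bibitem{RSU} A.~E. Roth, T. S\"onmez, and M.~U. \"Unver. Pairwise kidney
exchange. \emph{J. Econ. Theory}, 125(2), 2005.

\bibitem{Vaz} V.~V. Vazirani. The general graph matching game: approximate core.
arXiv:2101.07390, 2021.

\end{thebibliography}
\end{document}
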